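\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{mathptmx}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\g}{\mathfrak{g}}

\title{\LARGE\bf An Invariant Theoretic Analysis of LQG Stabilization\\ under Concealed Adversarial Attack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the game of Li, D\'an and Liu, an adversary rescales and perturbs the observations of a scalar linear quadratic Gaussian controller under a mutual information constraint, and discloses its manipulation after every stage. Vector states and undisclosed attacks were left open. This paper treats both together and asks when the average cost can be kept finite. The plant $(A,B)$ is controllable. The information constraint, of level $\lambda$, is that of the disclosed game, imposed in every direction of the state. Each noisy reading is multiplied by a new secret element of a semialgebraic matrix group $G$. With disclosure the threshold is $\lambda>\rho(A)^2$. The same threshold is shown to hold without disclosure if no unstable eigenvector of $A$ lies in a subspace computed from the Lie algebra of $G$. This test is also necessary for compact groups, complex algebraic groups and unit groups of matrix algebras. For every semialgebraic $G$, concealment leaves the threshold unchanged for all controllable plants exactly when the subspace is zero. In particular, a concealed common gain from an interval around zero defeats every controller of an unstable scalar plant. In higher dimensions it does not move the threshold, although it defeats every affine controller of an unstable plant.
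\end{abstract}

\section{INTRODUCTION}
\label{sec1}
A control agent that trusts its observations can be led astray by small manipulations of them~\cite{huang}. What an agent can achieve once it expects the manipulation is much less clear. Li, D\'an and Liu~\cite{li} posed this question as a dynamic game on a scalar linear quadratic Gaussian (LQG) plant. Their adversary multiplies the state by a gain of its choice and adds Gaussian noise, but has to leave at least $\frac12\log\lambda$ nats of information in the observation. For a plant with pole $\alpha$, they obtained stationary equilibria with finite average cost when $\lambda>\alpha^2$.

That analysis rests on the adversary disclosing its gain and noise level at the end of each stage. The agent can then undo the gain and run a Kalman filter. A real adversary would keep both secret. The promised information may then be useless, because it is encoded with a key that changes at every stage. Removing the disclosure and passing to vector states are the two open directions named in~\cite{li}.

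We take both steps together and ask whether the agent can keep its average cost finite. The plant $(A,B)$ is controllable, and the agent may use any causal strategy. The secret transformation ranges over a semialgebraic group $G$ of matrices, which covers gains, sign flips, permutations of sensors, rotations and changes of reference frame. We impose the information constraint of the disclosed game in every direction of the state, so that concealment changes only what the agent knows. With disclosure, finite cost can be guaranteed if and only if $\lambda>\rho(A)^2$.

We make three contributions. First, we attach to $G$ a subspace $\W$ of the state space. We prove that the threshold $\lambda>\rho(A)^2$ survives concealment whenever no unstable eigenvector of $A$ lies in $\W$. Second, we prove that this test is necessary for compact groups, complex algebraic groups and unit groups of matrix algebras. For every semialgebraic $G$, the threshold survives for all controllable plants if and only if $\W=\{0\}$. Third, we settle stabilizability under the attack of~\cite{li}, a common scalar gain, in every dimension $n\geq2$. The threshold is $\lambda>\rho(A)^2$ for every range of gains. In contrast, if the range contains zero in its interior, no unstable scalar plant can be stabilized, and no affine strategy stabilizes an unstable plant in any dimension.

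The agent wins by moving the state on purpose and triangulating it from the rational functions that $G$ leaves unchanged. The main difficulty is that the attack may erase the scale of the state, so that an escaping state could pass for a small one. We show that a fixed finite sequence of probes rules this out. Our results concern finiteness of the cost. We do not compute the optimal cost or equilibria.

Section~\ref{sec2} discusses earlier work and Section~\ref{sec3} defines the game. Section~\ref{sec4} contains the main results, Section~\ref{sec5} gives examples, and Section~\ref{sec6} concludes.

{\bf Notation:} We write $|\cdot|$ for the Euclidean norm, $\rho(A)$ for the spectral radius, $\preceq$ for the semidefinite order, and $\partial_w$ for the derivative in direction $w$. An eigenvalue $\alpha$ is unstable if $|\alpha|\geq1$. For $y,y'\in\R^2$ we put $y\wedge y'=y_1y_2'-y_2y_1'$.

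\section{RELATED WORK}
\label{sec2}
The game in~\cite{li} is a dynamic form of cheap talk~\cite{crawford}. The closest work on undisclosed gains is that of Ding, Peres, Ranade and Zhai~\cite{ding}, who considered a scalar plant observed through independent random gains. They showed that nonlinear controllers can outperform linear ones, and that for a class of continuous gain distributions no controller tolerates a sufficiently large pole. By our results, a gain common to all coordinates creates no such limit for $n\geq2$. Kjellqvist~\cite{kjellqvist} obtained a finite $\ell_2$ gain for an integrator with noiseless magnitude measurements, which corresponds to $n=1$ and $G=\{\pm1\}$. Directed information conditions for a fixed and known nonlinear observation law were given in~\cite{mingli}, where sufficiency requires regularity of the posterior.

Exciting a system in order to observe it is a classical idea. It underlies local and semiglobal output feedback results for noise-free nonlinear systems~\cite{coron,shim,brivadis}, localization from coarse measurements~\cite{yuceel}, and attack detection by watermarking~\cite{kumar}. We need a global result for an exponentially unstable plant with unbounded noise. Exact conditions for secure estimation are known when only a few sensors are attacked~\cite{fawzi}, whereas our adversary alters all of them. Unknown transformations of static data are studied in unlabeled sensing~\cite{unnikrishnan} and in orbit recovery~\cite{bandeira}, which also uses invariant theory. In~\cite{alisic} a Lie group appears in a sensor attack problem, but as the state space.

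Our proofs borrow several ideas. Rosenlicht's theorem~\cite{rosenlicht,popov} supplies the invariants. The choice of probes follows the dimension count in Sontag's theorem on $2r+1$ experiments~\cite{sontag}, which we apply to a compactification that includes infinitely large errors. The adaptive scale and its potential function follow the zooming technique of quantized control~\cite{brockett,nair}. Our eigenvector test has the form of the Hautus test~\cite{hautus}, which it contains as a special case.

\section{CONCEALED ADVERSARIAL LQG CONTROL PROBLEM}
\label{sec3}
For $i\geq1$, the state $s_i\in\R^n$, the reading $x_i$, the manipulated state $\hat s_i$, the action $a_i$ and the reward $r_i$ satisfy
\begin{gather}
s_{i+1}=As_i+Ba_i+z_i;\\
x_i=s_i+c_i,\qquad \hat s_i=\Pi_ix_i,\qquad \Pi_i\in\Gamma;\\
r_i=-s_i^\top\Theta s_i-a_i^\top\Phi a_i;\\
s_1\sim\mathcal N(\mu_1,\Sigma_1),\quad z_i\sim\mathcal N(0,\Omega),\quad c_i\sim\mathcal N(0,\Delta_i).
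\end{gather}
Throughout the paper $(A,B)$ is controllable, the matrices $\Theta,\Phi,\Sigma_1,\Omega$ are positive definite, and $s_1,z_1,z_2,\dots$ are independent. The attack set $\Gamma\subseteq GL(n,\R)$ is nonempty and known to the agent.

\subsection{Adversarial Model}
In stage $i$ the adversary first chooses $\Delta_i\succeq0$, using the past readings, all past moves and private randomness. Conditionally on everything drawn so far, $c_i$ has law $\mathcal N(0,\Delta_i)$. The adversary then chooses $\Pi_i$, and may also use $x_i$ to do so. We call an attack \emph{oblivious} if the sequence $(\Pi_i,\Delta_i)$ is drawn independently of the states and actions.

An observer who is told the past $\Pi_j$ and $\Delta_j$ recovers the past readings. Its belief about $s_i$ is $\mathcal N(\mu_i,\Sigma_i)$, where
\begin{gather}
\Sigma_i^+=\Sigma_i-\Sigma_i(\Sigma_i+\Delta_i)^{-1}\Sigma_i,\\
\Sigma_{i+1}=A\Sigma_i^+A^\top+\Omega.
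\end{gather}
Fix $\lambda>1$. We require that, under this belief, $x_i$ carries at least $\frac12\log\lambda$ nats about $u^\top s_i$ for every $u\neq0$. This means $\Sigma_i^+\preceq\Sigma_i/\lambda$, or equivalently
\begin{equation}
\Delta_i\preceq\Sigma_i/(\lambda-1).
\label{eq:mi}
\end{equation}
For $n=1$ and $\Gamma=[\varepsilon',\varepsilon]\setminus\{0\}$ these are the action sets of~\cite{li}, with $\delta_i^2=\Pi_i^2\Delta_i$. For $n\geq2$ a bound on the total information alone would be too weak, since one noiseless coordinate makes it infinite.

\subsection{Concealed and Disclosed Games}
In the \emph{concealed game}, a strategy $f$ of the agent chooses $a_i$ as a measurable function of $\hat s_1,\dots,\hat s_i$ and a private random seed. In the \emph{disclosed game} it may also use $(\Pi_j,\Delta_j)_{j<i}$. We mean the concealed game unless we say otherwise. For an attack $g$, the average reward is
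\begin{equation}
V(g,f)=\liminf_{N\to\infty}\frac1N\sum_{i=1}^NE(r_i).
\end{equation}
We say that \emph{the agent wins} if some $f$ keeps $E(|s_i|^2+|a_i|^2)$ bounded uniformly in $i$ and $g$. We say that \emph{the adversary wins} if some $g$ gives $V(g,f)=-\infty$ for every $f$. These outcomes exclude each other.

\subsection{Two Benchmarks}
\begin{proposition}
If $\lambda>\rho(A)^2$, then $\Sigma_i$ and $\Delta_i$ are bounded uniformly over all attacks, and the agent wins the disclosed game. If $\lambda\leq\rho(A)^2$, then the adversary wins both games with an oblivious attack.
\label{pro1}
\end{proposition}

\begin{proof}
We have $\Sigma_{i+1}\preceq A\Sigma_iA^\top/\lambda+\Omega$, which gives the bound when $\lambda>\rho(A)^2$. The agent then plays $a_i=-T\mu_i$ with $A-BT$ stable, so that $s_{i+1}=(A-BT)s_i+BT(s_i-\mu_i)+z_i$ is bounded in mean square. If $\lambda\leq\rho(A)^2$, the adversary keeps $\Pi_i$ constant and takes equality in~(\ref{eq:mi}). Then $E|s_i|^2\geq\mathrm{tr}\,\Sigma_i\geq\sum_{k=0}^{i-2}\lambda^{-k}\mathrm{tr}(A^k\Omega(A^k)^\top)\to\infty$.
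\end{proof}

Without disclosure, affine strategies can be useless. The following argument is that of~\cite[Thm.~3.3]{ding}.

\begin{proposition}
Let $\rho(A)\geq1$ and let $0$ lie in the convex hull of $\Gamma$. There is an oblivious attack under which $E|s_i|^2\to\infty$ for every strategy $a_i=b_i+\sum_{j\leq i}T_{ij}\hat s_j$ with deterministic coefficients.
\label{pro2}
\end{proposition}

\begin{proof}
Take $\Delta_i=0$, and draw the $\Pi_i$ independently from a finitely supported law with mean zero. Let $\mathcal F$ be generated by $s_1,z_1,z_2,\dots$. Then $E(\hat s_j|\mathcal F)=0$, so $E(s_i|\mathcal F)$ differs from the uncontrolled state by a deterministic vector. Jensen's inequality gives the claim.
\end{proof}

\section{STABILIZABILITY ANALYSIS}
\label{sec4}
We first define the subspace that governs the game. We then state the results for general groups, and finally apply them to gain attacks.

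\subsection{The Blind Subspace}
Let $G$ be a semialgebraic subgroup of $GL(n,\R)$, that is, a subgroup defined by polynomial equations and inequalities. It has finite index in a real algebraic group. Let $\g$ be its Lie algebra. The tangent space at $v$ of the orbit $Gv$ is $\g v=\{Xv:X\in\g\}$. Put
\begin{gather}
d=\max_v\dim\g v,\qquad \Reg=\{v\in\R^n:\dim\g v=d\},\\
\W=\bigcap_{v\in\Reg}\g v.
\label{eq:W}
\end{gather}
The set $\Reg$ is open and has full measure. We call $\W$ the \emph{blind subspace}. It consists of the directions that are tangent to the orbits at all generic points. Define
\begin{equation}
\rho_G(A)=\max\{|\alpha|:Aw=\alpha w,\ 0\neq w\in\W\otimes\CC\},
\end{equation}
with $\rho_G(A)=0$ if there is no such eigenvector.

We call $G$ \emph{opaque} if, for each $w\in\W$, we have $v+w\in Gv$ for almost every $v$. Every group with $\W=\{0\}$ is opaque. The group $(0,\infty)$ acting on $\R$ is not, because it leaves the sign visible.

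\begin{proposition}
The group $G$ is opaque in each of the following cases: (a) $G$ is compact, and then $\W=\{0\}$; (b) $G$ is the group of invertible elements of a real matrix algebra containing $I$; (c) $G$ is a complex algebraic group acting linearly on $\CC^{n/2}=\R^n$.
\label{pro3}
\end{proposition}

The proof is in the appendix.

\subsection{Main Results}
\begin{theorem}
Let $G$ be a semialgebraic group with $\rho_G(A)<1$, and let $b<\infty$. There are a deterministic strategy of the agent and a constant $C_b$ such that
\begin{equation}
E(|s_i|^2+|a_i|^2)\leq C_b\quad\textnormal{for all }i
\end{equation}
under every attack with $\Pi_i\in G$ and $\Delta_i\preceq bI$. In particular, if $\Gamma\subseteq G$ and $\lambda>\rho(A)^2$, then the agent wins.
\label{th1}
\end{theorem}

\begin{theorem}
Let $\Gamma=G$ be a semialgebraic group. For every $\lambda$, the adversary wins with $\Delta_i=0$ if
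\begin{itemize}
\item[(a)] $G$ is opaque and $\rho_G(A)\geq1$, or
\item[(b)] $\rho_G(A)>d+1$.
\end{itemize}
\label{th2}
\end{theorem}

Both theorems are proved in the appendix. Together with Proposition~\ref{pro1} they give an exact test.

\begin{corollary}
Let $\Gamma=G$ be opaque. The agent wins if
\begin{equation}
\lambda>\rho(A)^2\quad\textnormal{and}\quad\rho_G(A)<1,
\end{equation}
and the adversary wins otherwise.
\label{cor1}
\end{corollary}

They also identify, among all semialgebraic groups, those for which disclosure is never needed.

\begin{corollary}
Let $\Gamma=G$ be any semialgebraic group. The concealed and the disclosed game have the same winner, for every controllable plant and every $\lambda$, if and only if $\W=\{0\}$.
\label{cor2}
\end{corollary}

\begin{proof}
If $\W=\{0\}$, apply Theorem~\ref{th1} and Proposition~\ref{pro1}. Otherwise take $A=(n+2)I$, $B=I$ and $\lambda>(n+2)^2$. The agent wins the disclosed game, and the adversary wins the concealed game by Theorem~\ref{th2}(b).
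\end{proof}

One may prefer to measure the noise against the uncertainty of the uninformed agent. The same test then decides whether some finite $\lambda$ suffices.

\begin{corollary}
Let $\Gamma=G$ be opaque, and replace $\Sigma_i$ in~(\ref{eq:mi}) by $E[\mathrm{Cov}(s_i\,|\,(\hat s_j,a_j)_{j<i})]$. If $\rho_G(A)<1$, the agent wins for all sufficiently large $\lambda$. Otherwise the adversary wins for every $\lambda$.
\label{cor3}
\end{corollary}

\begin{proof}
Use the strategy of Theorem~\ref{th1} with $b=1$, and let $\lambda\geq1+C_b$. Suppose that $\Delta_j\preceq I$ for $j<i$. Since $s_i$ does not depend on later moves, $E|s_i|^2\leq C_b$, and the new constraint gives $\Delta_i\preceq I$. The first claim follows by induction. The second is Theorem~\ref{th2}(a).
\end{proof}

\begin{remark}
Three features of these results deserve comment.
\begin{itemize}
\item Theorem~\ref{th1} puts no bound on the size of $\Pi_i$ or $\Pi_i^{-1}$, or on how fast $\Pi_i$ varies. The agent never estimates $\Pi_i$.
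\item The attack in Theorem~\ref{th2} chooses $\Pi_i$ as a function of the reading. For the gain attacks below, an oblivious adversary suffices.
\item If $G$ is not opaque, the range $1\leq\rho_G(A)\leq d+1$ is left open. Along a blind direction the agent may then still receive a finite amount of information, such as a sign, and the problem becomes one of data rates.
\end{itemize}
\end{remark}

\subsection{Gain Attacks}
Partition the $n$ coordinates into blocks. Let $\Gamma$ consist of the matrices that multiply each block by its own gain from the nonempty set $[\varepsilon',\varepsilon]\setminus\{0\}$. A single block gives the attack of~\cite{li}, applied to a vector. Let $C$ select the coordinates in blocks of size at least two, with $C=0$ if there are none.

\begin{theorem}
For this attack set the following hold.
\begin{itemize}
\item[(a)] If every block has size at least two, then for all $\varepsilon',\varepsilon$ the agent wins if and only if $\lambda>\rho(A)^2$.
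\item[(b)] If $\varepsilon'<0<\varepsilon$, then for every partition the agent wins if and only if $\lambda>\rho(A)^2$ and $(C,A)$ is detectable.
\end{itemize}
In both cases, when the condition fails the adversary wins with an oblivious attack.
\label{th3}
\end{theorem}

The proof is in the appendix. For $\varepsilon'<0<\varepsilon$, a sensor that reports one number is therefore worthless for stabilization. A sensor that reports two or more numbers under a common gain is as good for this purpose as one whose gain is disclosed. By Proposition~\ref{pro2}, affine strategies cannot exploit this difference.

\section{EXAMPLES}
\label{sec5}
Table~\ref{tab1} lists blind subspaces computed from~(\ref{eq:W}). All the listed groups are opaque, so Corollary~\ref{cor1} determines the winner for every controllable plant.

\begin{table}[ht]
\caption{Blind Subspaces of Some Attack Groups}
\label{tab1}
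\begin{center}
\begin{tabular}{|l|c|}
\hline
Attack group & $\W$\\
\hline\hline
Common nonzero gain, $n=1$ & $\R$\\
Common nonzero gain, $n\geq2$ & $\{0\}$\\
Separate nonzero gain on each coordinate & $\R^n$\\
Orthogonal matrices & $\{0\}$\\
Common gain and signed permutations, $n\geq2$ & $\{0\}$\\
Common gain and orthogonal matrices & $\R^n$\\
One invertible map on $k$ vectors of $\R^l$, $k>l$ & $\{0\}$\\
One invertible map on $k$ vectors of $\R^l$, $k\leq l$ & $\R^{kl}$\\
$\{\Pi:C\Pi=C\}$ or $\{\Pi:C\Pi=\pm C\}$, any $C$ & $\ker C$\\
\hline
\end{tabular}
\end{center}
\end{table}

A common gain has $\g v=\R v$, and the orthogonal group has $\g v=v^\perp$ for $v\neq0$. For $n\geq2$ the first leaves the agent a bearing and the second a range, and either is enough. Together they act transitively on $\R^n\setminus\{0\}$. Thus two attacks that are separately harmless to the threshold jointly defeat every controller of an unstable plant.

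Next, let the state consist of $k$ positions in $\R^l$, all reported in one linear frame that the adversary changes at every stage. Write the state as an $l\times k$ matrix $v$. Then $\g v$ consists of the matrices whose rows lie in the row space of $v$. Generic row spaces have trivial common intersection if $k>l$, and equal $\R^k$ otherwise. Hence, for $\lambda>\rho(A)^2$, an unstable system of three points in the plane can be stabilized, and one of two points cannot.

In the last row, $\g v=\ker C$ for $v\neq0$. Let $w\in\ker C$ with $v$ and $v+w$ nonzero, and choose $u$ with $u^\top v=1$ and $u^\top(v+w)\neq0$. Then $I+wu^\top$ lies in the group and maps $v$ to $v+w$, so both groups are opaque. For the first group, $\rho_G(A)<1$ is the Hautus test for detectability of $(C,A)$. The second shows that a controllable and detectable single-output plant can be stabilized in mean square from the noisy magnitudes $|C(s_i+c_i)|$ alone, for any bounded noise covariance.

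\section{CONCLUSION}
\label{sec6}
For controllable plants and semialgebraic attack groups, concealment leaves the information threshold unchanged whenever the unstable eigenvectors avoid the blind subspace. For opaque groups this condition is exact. For a common gain from an interval around zero, the disclosure assumed in~\cite{li} is indispensable for stabilization in dimension one and unnecessary in every higher dimension. Open problems include the range $1\leq\rho_G(A)\leq d+1$ for groups that are not opaque, the exact threshold for scalar plants with gains of one sign, the least $\lambda$ in Corollary~\ref{cor3}, and the optimal cost. Our strategy is not designed to make that cost small.

\appendix
We use the following facts about semialgebraic sets and maps~\cite[Chs.~4 and~6]{dries}. Images and closures are semialgebraic and have no larger dimension. The dimension of the domain of a map is at most that of its image plus the largest dimension of a fiber. A semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic equivalence relation has a semialgebraic choice of representatives. Semialgebraic maps are Borel.

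\subsection{Proof of Proposition~\ref{pro3}}
\begin{lemma}
If $w\in\W$ and the segment from $v$ to $v+w$ lies in $\Reg$, then $v+w\in Gv$.
\label{lem1}
\end{lemma}

\begin{proof}
For $0\leq t\leq1$, the linear maps $X\mapsto X(v+tw)$ on $\g$ have constant rank and contain $w$ in their range. The least-norm solution $X(t)\in\g$ of $X(t)(v+tw)=w$ is therefore continuous. The solution of $\Pi'=X(t)\Pi$, $\Pi(0)=I$, stays in $G$. Both $\Pi(t)v$ and $v+tw$ solve $y'=X(t)y$ with $y(0)=v$, so they are equal.
\end{proof}

We now prove the proposition.

(a) A compact group preserves an inner product, in which $\g v\perp v$. A vector in $\W$ is thus orthogonal to the dense set $\Reg$, and is zero.

(b) Here $\g$ is the algebra itself. Let $w\in\W$, and let $v$ and $v'=v+w$ lie in $\Reg$. Then $v'\in\g v$ and $v\in\g v'$. So the linear maps $X\mapsto Xv$ and $X\mapsto Xv'$ on $\g\otimes\CC$ have the same range. They send the invertible elements onto open dense subsets of this range, and these subsets intersect. Hence some invertible $X_1+\sqrt{-1}X_2$, with $X_1,X_2\in\g$, maps $v$ to $v'$. Then $X_1v=v'$ and $X_2v=0$. The polynomial $\det(X_1+tX_2)$ is not zero, so for some real $t$ the matrix $X_1+tX_2$ lies in $G$ and maps $v$ to $v'$.

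(c) Here $\W$ is a complex subspace, and the complement of $\Reg$ is a complex algebraic set. Let $w\in\W$ and $v,v+w\in\Reg$. Only finitely many points of $v+\CC w$ lie outside $\Reg$. Join $v$ to $v+w$ within $v+\CC w$ by a polygonal path that avoids them, and apply Lemma~\ref{lem1} to each edge.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th1}}
The last sentence of the theorem follows from the first part and Proposition~\ref{pro1}. Let $\UU\subseteq\R^n$ be the spectral subspace of the unstable eigenvalues of $A$, and let $P$ be the spectral projection onto it. If $\UU=\{0\}$, the agent plays $a_i=0$. We therefore assume $\UU\neq\{0\}$.

{\bf Step 1: Invariants.} An \emph{invariant pair} is a map $h=(p,q):\R^n\to\R^2$, where $p$ and $q$ are nonzero, coprime, homogeneous real polynomials, such that for every $\Pi\in G$ there is $\chi(\Pi)\neq0$ with
\begin{equation}
h(\Pi x)=\chi(\Pi)h(x)\quad\textnormal{for all }x.
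\label{eq:pair}
\end{equation}
The two degrees may differ and may be zero.

\begin{lemma}
There are finitely many invariant pairs $h_l=(p_l,q_l)$ such that $\partial_wh_l\equiv0$ for all $l$ implies $w\in\W$.
\label{lem2}
\end{lemma}

\begin{proof}
Rosenlicht's theorem~\cite{rosenlicht},~\cite[Sec.~2.3]{popov} gives the following. For a complex algebraic group acting linearly on $\CC^n$, the field of rational invariants has transcendence degree $n$ minus the largest dimension of an orbit. The Zariski closure of $G$ in $GL(n,\CC)$ has Lie algebra $\g\otimes\CC$, so it has $n-d$ algebraically independent rational invariants. For $v$ in a dense subset of $\Reg$, their differentials at $v$ are linearly independent. They vanish on $\g v$, so their common kernel is exactly $\g v\otimes\CC$.

The real and imaginary parts of these invariants on $\R^n$ are $G$-invariant real rational functions. If $\partial_w$ annihilates all of them, then $w\in\g v$ on a dense subset of $\Reg$. Since $\g v$ depends continuously on $v\in\Reg$, this gives $w\in\W$.

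It remains to write each nonzero invariant real rational function as a rational expression in finitely many ratios coming from invariant pairs. Let $p/q$ be such a function in lowest terms. From $p(\Pi x)q(x)=p(x)q(\Pi x)$, coprimality and equality of degrees, $(p,q)$ satisfies~(\ref{eq:pair}). So each homogeneous component of $p$ and $q$ is multiplied by the same $\chi(\Pi)$. Divide all nonzero components by one nonzero component of $q$. The resulting ratios are invariant, and $p/q$ is a quotient of sums of them. In lowest terms they are ratios of homogeneous polynomials, and by the same argument they come from invariant pairs.
\end{proof}

We measure polynomials by the Euclidean norm $\|\cdot\|$ of their coefficients. Choose a prime $\tau\geq n$ larger than the order of every root of unity that is a ratio of two unstable eigenvalues, and put $F=A^\tau$. The map $\alpha\mapsto\alpha^\tau$ is injective on the unstable eigenvalues and has nonzero derivative there. Hence $F$ is invertible on $\UU$ and has the same eigenvectors as $A$ in $\UU\otimes\CC$. We claim that for every set $\mathcal J$ of $n$ consecutive positive integers,
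\begin{equation}
w\mapsto\sum_{k\in\mathcal J}\sum_l\|\partial_{F^kw}h_l\|\quad\textnormal{is a norm on }\UU.
\label{eq:norm}
\end{equation}
Indeed, if the sum vanishes, then the vectors $F^kw$, $k\in\mathcal J$, lie in $\W\cap\UU$. By the Cayley--Hamilton theorem their span is $F$-invariant. If $w\neq0$, the complexified span contains an unstable eigenvector of $A$, which contradicts $\rho_G(A)<1$.

{\bf Step 2: Probes.} Put $m=n(2n+1)$. In the next lemma $e$ stands for the true error and $e'$ for a candidate. It is essential that $e$ is not assumed bounded.

\begin{lemma}
There are $v_1,\dots,v_m\in\R^n$ with the following property. For every $\eta>0$ there is $\delta>0$ such that, if $e,e'\in\UU$, $|e'|\leq1$, $|u_k|\leq\delta$, $|u_k'|\leq\delta$ and
\begin{equation}
h_l(v_k+F^ke+u_k)\wedge h_l(v_k+F^ke'+u_k')=0
\label{eq:wedge}
\end{equation}
for all $l$ and all $1\leq k\leq m$, then $|e-e'|\leq\eta$.
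\label{lem3}
\end{lemma}

\begin{proof}
Let $N_{lk}(e)=\|h_l(\cdot+F^ke)\|>0$. Let $\mathcal C$ be the closure of the set of tuples
\[
\omega(e,e')=\Big(e',\big(h_l(\cdot+F^ke)/N_{lk}(e)\big)_{l,k}\Big)
\]
with $e,e'\in\UU$ and $|e'|\leq1$. The set $\mathcal C$ is compact and semialgebraic, and $\dim\mathcal C\leq2n$. In each $\omega=(e',(H_{lk}))\in\mathcal C$, the entry $H_{lk}$ is a pair of polynomials with $\|H_{lk}\|=1$, whose degrees are at most those of $p_l$ and $q_l$. Define the polynomials
\[
\Psi^\omega_{lk}(v)=H_{lk}(v)\wedge h_l(v+F^ke').
\]
Call $k$ \emph{active} for $\omega$ if $\Psi^\omega_{lk}\not\equiv0$ for some $l$.

Consider the semialgebraic set of all $(\omega,v_1,\dots,v_m)$ such that $\omega\in\mathcal C$ has at least $2n+1$ active indices and $\Psi^\omega_{lk}(v_k)=0$ for all $l,k$. Each active index confines $v_k$ to a proper algebraic subset of $\R^n$. So each fiber over $\omega$ has dimension at most $nm-2n-1$, and the whole set has dimension at most $nm-1$. Fix $(v_1,\dots,v_m)\in\R^{nm}$ outside its projection.

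Suppose the assertion fails for some $\eta$. Then~(\ref{eq:wedge}) has solutions $(e^t,e'^t)$, $t=1,2,\dots$, with $|e^t-e'^t|>\eta$ and with perturbations tending to zero. Along a subsequence, $\omega(e^t,e'^t)$ converges to some $\omega=(e',(H_{lk}))$. Dividing~(\ref{eq:wedge}) by $N_{lk}(e^t)$ and passing to the limit gives $\Psi^\omega_{lk}(v_k)=0$ for all $l,k$. By the choice of the $v_k$, at most $2n$ indices are active for $\omega$. Since $m=n(2n+1)$, there is a set $\mathcal J$ of $n$ consecutive inactive indices.

Fix $k\in\mathcal J$ and any $l$. The two components of $h_l(\cdot+F^ke')$ are coprime. So $\Psi^\omega_{lk}\equiv0$ implies $H_{lk}=\varphi\,h_l(\cdot+F^ke')$ for a polynomial $\varphi$. The degree bound and $\|H_{lk}\|=1$ force $\varphi$ to be a nonzero constant. The top-degree part of every translate of $p_l$ is $p_l$ itself. Comparing these parts gives $1/N_{lk}(e^t)\to\varphi$, and hence
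\[
h_l(\cdot+F^ke^t)\to h_l(\cdot+F^ke').
\]
For homogeneous $p$, the part of $p(\cdot+y)$ of degree $\deg p-1$ is $\partial_yp$. Therefore $\partial_{F^k(e^t-e')}h_l\to0$. This holds for all $l$ and all $k\in\mathcal J$, so $e^t\to e'$ by~(\ref{eq:norm}). As also $e'^t\to e'$, we have a contradiction.
\end{proof}

{\bf Step 3: The strategy.} Let $L\geq1$ be the operator norm of $F^m$, and put
\[
\Lambda=2(L+1)^2,\qquad M=2\Lambda,\qquad\eta=\frac1{4L\sqrt M}.
\]
Take $\delta\leq1/(4\sqrt M)$ from Lemma~\ref{lem3} for this $\eta$. A constant $K_0\geq1$ will be fixed in Step~5.

Cycle $j\geq0$ starts at stage $i_j=1+jm\tau$. The agent keeps a scale $K_j$ and a nominal state $\bar s_i$, with $\bar s_1=\mu_1$ and $\bar s_{i+1}=A\bar s_i+Ba_i$. During cycle $j$ it applies the least-norm actions for which
\[
\bar s_{i_j+k\tau}=K_jv_k,\qquad 1\leq k\leq m.
\]
These exist because $(A,B)$ is controllable and $\tau\geq n$.

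At stage $i_{j+1}$, before acting, the agent tests whether there are $e'\in\UU$ and $u_1',\dots,u_m'$, with $|e'|\leq K_j$ and $|u_k'|\leq\delta K_j$, such that for all $l,k$
\begin{equation}
h_l(\hat s_{i_j+k\tau})\wedge h_l(K_jv_k+F^ke'+u_k')=0.
\label{eq:test}
\end{equation}
If the test passes, the agent picks such an $e'$ by a semialgebraic selection, adds $F^me'$ to $\bar s_{i_{j+1}}$, and sets $K_{j+1}=\max\{K_j/2,K_0\}$. If it fails, the agent puts $e'=0$ and $K_{j+1}=\Lambda K_j$. By~(\ref{eq:pair}), condition~(\ref{eq:test}) is unchanged when $\hat s$ is replaced by the reading $x$.

{\bf Step 4: One cycle.} Let $e_j=P(s_{i_j}-\bar s_{i_j})$, taken after the correction at stage $i_j$. Put $z_0=s_1-\mu_1$ and $\nu_i=|z_{i-1}|+|c_i|$. Between corrections, $s_i-\bar s_i$ follows the uncontrolled dynamics. The corrections lie in $\UU$, so
\[
(I-P)(s_i-\bar s_i)=\sum_{t=0}^{i-1}A^{i-1-t}(I-P)z_t.
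\]
It follows that
\begin{gather}
x_{i_j+k\tau}=K_jv_k+F^ke_j+u_k,\qquad 1\leq k\leq m,\\
e_{j+1}=F^m(e_j-e')+u_0,
\label{eq:err}
\end{gather}
where $|u_0|,\dots,|u_m|$ are at most
\begin{equation}
D_j=\beta_1\sum_{i=1}^{i_{j+1}}\gamma^{\,i_{j+1}-i}\nu_i.
\end{equation}
Here $\gamma\in(0,1)$ and $\beta_1$ depend only on $A$, $m$ and $\tau$. We take $\beta_1$ large enough that also $|e_0|\leq D_0$. Define
\[
Y_j=\max\{K_j,\ M|e_j|^2/K_j\},
\]
so that $K_j\leq Y_j$ and $|e_j|\leq Y_j$. There are three cases.

\emph{Case 1: $D_j\leq\delta K_j$ and the test passes.} The left side of~(\ref{eq:wedge}) is jointly homogeneous in the two arguments of $h_l$. Dividing them by $K_j$ and applying Lemma~\ref{lem3} gives $|e_j-e'|\leq\eta K_j$. By~(\ref{eq:err}), $|e_{j+1}|\leq(L\eta+\delta)K_j\leq K_j/(2\sqrt M)$. Since $K_{j+1}\geq K_j/2$, we get $M|e_{j+1}|^2/K_{j+1}\leq K_j/2$. Thus $Y_{j+1}=K_{j+1}\leq\max\{Y_j/2,K_0\}$.

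\emph{Case 2: $D_j\leq\delta K_j$ and the test fails.} Then $|e_j|>K_j$, for otherwise $e'=e_j$ and $u_k'=u_k$ would satisfy~(\ref{eq:test}). Hence $Y_j=M|e_j|^2/K_j>2\Lambda K_j$ and $|e_{j+1}|\leq(L+1)|e_j|$. By the choice of $\Lambda$, both terms in $Y_{j+1}$ are at most $Y_j/2$.

\emph{Case 3: $D_j>\delta K_j$.} Here $|e_{j+1}|\leq L|e_j|+LK_j+D_j$ and $K_j/2\leq K_{j+1}\leq\Lambda K_j$. Therefore
\[
\frac{M|e_{j+1}|^2}{K_{j+1}}\leq\frac{6M}{K_j}\big(L^2|e_j|^2+L^2K_j^2+D_j^2\big),
\]
and so $Y_{j+1}\leq12ML^2(1+(D_j/K_0)^2)Y_j$. Choose $\beta_2\geq1$, independently of $K_0$, such that $24ML^2(1+y^2)\leq\exp(\beta_2y)$ for all $y\geq\delta$. Since $D_j/K_0>\delta$, we get $Y_{j+1}\leq\exp(\beta_2D_j/K_0)Y_j/2$.

With $\kappa=\beta_2/K_0$, all three cases give
\begin{equation}
Y_{j+1}\leq\exp(\kappa D_j)\max\{Y_j/2,K_0\}.
\label{eq:drift}
\end{equation}

{\bf Step 5: Moments.} We have $Y_0\leq MK_0(1+(D_0/K_0)^2)\leq MK_0\exp(\kappa D_0)$. Iterating~(\ref{eq:drift}) gives, for $J\geq1$,
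\begin{equation}
Y_J^2\leq(2MK_0)^2\sum_{j=0}^{J-1}4^{-(J-j)}\exp\Big(4\kappa\sum_{t=j}^{J-1}D_t\Big).
\label{eq:sum}
\end{equation}
The vector $z_{i-1}$ is Gaussian and independent of $\nu_1,\dots,\nu_{i-1}$, and $c_i$ is conditionally Gaussian with covariance at most $bI$. So there is $\beta_3$, independent of $i$ and of the attack, such that
\begin{equation}
E\big(\exp(y\nu_i)\,|\,\nu_1,\dots,\nu_{i-1}\big)\leq\exp(\beta_3y)
\label{eq:mgf}
\end{equation}
for $y=1$. By Jensen's inequality this holds for all $y\in[0,1]$.

Put $\beta_4=\beta_1/(1-\gamma)$. The sum $\sum_{t=j}^{J-1}D_t$ is a linear combination of the $\nu_i$ with deterministic coefficients in $[0,\beta_4]$, whose total is at most $\beta_4(J-j)$. Fix $K_0$ so large that $4\kappa\beta_4\leq1$ and $4\kappa\beta_3\beta_4\leq\log2$. Successive conditioning with~(\ref{eq:mgf}) bounds the expectation of the exponential in~(\ref{eq:sum}) by $2^{J-j}$. Hence $E(Y_J^2)\leq(2MK_0)^2$ for $J\geq1$. The moments $E(Y_0^2)$ and $E(D_j^2)$ are uniformly bounded by~(\ref{eq:mgf}).

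Finally, for $j\geq1$ we have $|\bar s_{i_j}|\leq(|v_m|+L)K_{j-1}\leq2(|v_m|+L)K_j$. The actions and nominal states in cycle $j$ are fixed linear functions of $(\bar s_{i_j},K_j)$. The error $s_i-\bar s_i$ in that cycle is bounded by a constant times $|e_j|+D_j$. So $|s_i|+|a_i|$ is at most a constant times $Y_j+D_j$ for $i_j\leq i<i_{j+1}$, which proves the theorem.\hfill$\blacksquare$

\subsection{Proofs of Theorems~\ref{th2} and~\ref{th3}}
Let $Aw=\alpha w$ with $w\neq0$ and $|\alpha|\geq1$, where $w$ is taken real if $\alpha$ is real. Define
\begin{equation}
w_i=\begin{cases}\mathrm{Re}(\alpha^iw),&|\alpha|>1,\\ i^{1/4}\,\mathrm{Re}(\alpha^iw),&|\alpha|=1.\end{cases}
\label{eq:shift}
\end{equation}
If $\alpha$ is not real, then $\mathrm{Re}\,w$ and $\mathrm{Im}\,w$ are linearly independent. So in all cases $|\mathrm{Re}(\alpha^iw)|/|\alpha|^i$ is bounded away from zero, and $|w_i|\to\infty$. Moreover $\sum_i|w_{i+1}-Aw_i|^2<\infty$. We write $d_{TV}$ for the total variation distance.

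\begin{lemma}
Suppose that the adversary uses $\Delta_i=0$ and that, given $s_i$ and the past, $\hat s_i$ has a law $Q_i(s_i)$ depending only on $i$ and $s_i$. If a strategy of the agent satisfies
\begin{equation}
\sum_iE\,d_{TV}\big(Q_i(s_i),Q_i(s_i+w_i)\big)<\infty,
\label{eq:tv}
\end{equation}
then $E|s_i|^2\to\infty$.
\label{lem4}
\end{lemma}

\begin{proof}
Choose $i_*\geq2$ such that the terms with $i\geq i_*$ sum to at most $1/2$, and reset $w_i=0$ for $i<i_*$. The vectors $y_i=w_{i+1}-Aw_i$ remain square summable.

Consider a second run of the same strategies, with the same $s_1$ and the same seed of the agent, but with process noise $z_i+y_i$. Denote its states by $s_i'$. As long as all earlier observations in the two runs agree, so do the actions, and then $s_i'=s_i+w_i$. In that event, couple the current observations maximally. The observations then agree forever with probability at least $1/2$, so
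\[
|w_i|/2\leq E|s_i|+E|s_i'|.
\]
By the Cameron--Martin formula, the second run has the law of the first, reweighted by a density $Z$ with $E(Z^2)=\exp(\sum_iy_i^\top\Omega^{-1}y_i)<\infty$. The Cauchy--Schwarz inequality gives
\[
|w_i|/2\leq\big(1+\sqrt{E(Z^2)}\big)\sqrt{E|s_i|^2},
\]
and the left side tends to infinity.
\end{proof}

{\bf Proof of Theorem~\ref{th2}.} Choose a semialgebraic map $\sigma$ that is constant on each orbit and satisfies $\sigma(x)\in Gx$. Choose a semialgebraic map $x\mapsto\Pi(x)\in G$ with $\Pi(x)x=\sigma(x)$. The adversary plays $\Delta_i=0$ and $\Pi_i=\Pi(x_i)$, so that $\hat s_i=\sigma(s_i)$. In~(\ref{eq:shift}) take $w\in\W\otimes\CC$ with $|\alpha|=\rho_G(A)$. Then $w_i\in\W$ for all $i$.

(a) Under every strategy, $s_i$ has a density, because $\Sigma_1$ and $\Omega$ are positive definite. Opacity gives $\sigma(s_i+w_i)=\sigma(s_i)$ almost surely. The sum~(\ref{eq:tv}) is thus zero, and Lemma~\ref{lem4} applies.

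(b) Now $|\alpha|>d+1$, so $w_{i+1}=Aw_i$. Write $s_1=\tilde s+\xi w_1$, where $\tilde s\in\R^n$ and $\xi\in\R$ are independent nondegenerate Gaussian variables. This is possible when the variance of $\xi$ is small. Let $\zeta$ collect $\tilde s$, all $z_i$ and the agent's seed. Let $s_i(t)$ be the trajectory generated by $\zeta$ and $\xi=t$.

Let $X_1,X_2,\dots$ be a basis of $\g$, and let $\psi(v)$ be a $d\times d$ minor of $[X_1v,X_2v,\dots]$ that is not identically zero. It has degree $d$, and $\{\psi\neq0\}\subseteq\Reg$. For fixed $t$ the vector $s_i(t)$ has a density. So for almost every $\zeta$ we have $\psi(s_i(t))\neq0$ for all $i$ and all rational $t$. Fix such a $\zeta$.

We claim that, up to finitely many points, $\R$ is a union of at most $(d+1)^i$ open intervals on each of which $(\hat s_1,\dots,\hat s_i)$ does not depend on $t$. This is clear for $i=0$. On one such interval the first $i$ actions are constant, so $s_{i+1}(t)=y+tw_{i+1}$ for a fixed vector $y$. The polynomial $t\mapsto\psi(y+tw_{i+1})$ has degree at most $d$ and is nonzero at the rational points of the interval. Its roots cut the interval into at most $d+1$ pieces. By Lemma~\ref{lem1}, $\hat s_{i+1}$ is constant on each piece. This proves the claim.

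For any $R>0$, the set $\{t:|s_{i+1}(t)|\leq R\}$ therefore has Lebesgue measure at most $2R(d+1)^i/|w_{i+1}|$, which tends to zero. Since $\xi$ is independent of $\zeta$ and has a bounded density, $|s_i|\to\infty$ in probability. Hence $E|s_i|^2\to\infty$.\hfill$\blacksquare$

{\bf Proof of Theorem~\ref{th3}.} Let $G$ be the group of all nonzero block gains. Then $\Reg$ consists of the vectors with no zero block, and $\g v$ is the direct sum of the lines spanned by the blocks of $v$. Hence $\W=\ker C$, and $\rho_G(A)<1$ is equivalent to detectability of $(C,A)$. In case (a) this holds automatically. Theorem~\ref{th1} gives sufficiency in both cases, and Proposition~\ref{pro1} covers $\lambda\leq\rho(A)^2$.

It remains to treat $\varepsilon'<0<\varepsilon$ when $(C,A)$ is not detectable. In~(\ref{eq:shift}) take $w$ with $Cw=0$, so that each $w_i$ is supported on the blocks of size one. Let $\varepsilon_0=\min\{-\varepsilon',\varepsilon\}$. The adversary uses $\Delta_i=0$ and the gain $\varepsilon_0$ on the larger blocks. On each block of size one it uses, in stage $i$, an independent gain
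\[
\pm\,\varepsilon_0\exp(-2^iU),
\]
with a fair sign and an independent $U$ uniform on $[0,1]$. This is the usual approximation of the scale-invariant measure, and the attack is oblivious.

For an input $x\neq0$, the output of such a block has a fair sign. The logarithm of its modulus is independent of the sign and uniform on an interval of length $2^i$ that ends at $\log(\varepsilon_0|x|)$. So two inputs $x$ and $x'$ give output laws at total variation distance at most $2^{-i}\big|\log|x|-\log|x'|\big|$.

Suppose that some strategy has $V(g,f)>-\infty$. Then $E|s_i|^2=O(i)$. Each coordinate $X$ of $s_i$ or of $s_i+w_i$ has a density bounded by a constant $\beta$ that depends only on $\Sigma_1$ and $\Omega$. Hence
\[
E\big|\log|X|\big|\leq2\beta+\log(1+E|X|)=O(i).
\]
The $i$-th term of~(\ref{eq:tv}) is thus $O(i2^{-i})$. Lemma~\ref{lem4} gives $E|s_i|^2\to\infty$, which contradicts $V(g,f)>-\infty$.\hfill$\blacksquare$

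\begin{thebibliography}{99}
\bibitem{huang} S.~Huang, N.~Papernot, I.~Goodfellow, Y.~Duan, and P.~Abbeel, ``Adversarial attacks on neural network policies,'' arXiv:1702.02284, 2017.
\bibitem{li} Z.~Li, G.~D\'an, and D.~Liu, ``A game theoretic analysis of LQG control under adversarial attack,'' in \emph{Proc. IEEE CDC}, 2020, arXiv:2009.02877.
\bibitem{crawford} V.~P.~Crawford and J.~Sobel, ``Strategic information transmission,'' \emph{Econometrica}, vol.~50, 1982.
\bibitem{ding} J.~Ding, Y.~Peres, G.~Ranade, and A.~Zhai, ``When multiplicative noise stymies control,'' arXiv:1612.03239, 2016.
\bibitem{kjellqvist} O.~Kjellqvist, ``Minimax dual control with finite-dimensional information state,'' arXiv:2312.05156, 2023.
\bibitem{mingli} M.~Li, F.~Liu, Y.~Xiong, J.~Xu, T.~Liu, W.~Yuan, and S.~Jin, ``How much sensing information is needed to control an unstable linear system?'' arXiv:2606.31396, 2026.
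\bibitem{coron} J.-M.~Coron, ``On the stabilization of controllable and observable systems by an output feedback law,'' \emph{Math. Control Signals Systems}, vol.~7, 1994.
\bibitem{shim} H.~Shim and A.~R.~Teel, ``Asymptotic controllability and observability imply semiglobal practical asymptotic stabilizability by sampled-data output feedback,'' \emph{Automatica}, vol.~39, 2003.
\bibitem{brivadis} L.~Brivadis, J.-P.~Gauthier, L.~Sacchelli, and U.~Serres, ``New perspectives on output feedback stabilization at an unobservable target,'' arXiv:2011.12395, 2020.
\bibitem{yuceel} E.~Yuceel, D.~Liberzon, and S.~Mitra, ``Active localization of unstable systems with coarse information,'' arXiv:2602.06191, 2026.
\bibitem{kumar} B.~Satchidanandan and P.~R.~Kumar, ``Dynamic watermarking: Active defense of networked cyber-physical systems,'' \emph{Proc. IEEE}, vol.~105, 2017.
\bibitem{fawzi} H.~Fawzi, P.~Tabuada, and S.~Diggavi, ``Secure estimation and control for cyber-physical systems under adversarial attacks,'' \emph{IEEE Trans. Autom. Control}, vol.~59, 2014.
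\bibitem{unnikrishnan} J.~Unnikrishnan, S.~Haghighatshoar, and M.~Vetterli, ``Unlabeled sensing with random linear measurements,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.
\bibitem{bandeira} A.~S.~Bandeira, B.~Blum-Smith, J.~Kileel, J.~Niles-Weed, A.~Perry, and A.~S.~Wein, ``Estimation under group actions: Recovering orbits from invariants,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~66, 2023.
\bibitem{alisic} R.~Alisic and S.~Amin, ``How sensor attacks transfer across Lie groups,'' arXiv:2604.03461, 2026.
\bibitem{rosenlicht} M.~Rosenlicht, ``Some basic theorems on algebraic groups,'' \emph{Amer. J. Math.}, vol.~78, 1956.
\bibitem{popov} V.~L.~Popov and E.~B.~Vinberg, ``Invariant theory,'' in \emph{Algebraic Geometry IV}. Springer, 1994.
\bibitem{sontag} E.~D.~Sontag, ``For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification,'' \emph{J. Nonlinear Sci.}, vol.~12, 2002.
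\bibitem{brockett} R.~W.~Brockett and D.~Liberzon, ``Quantized feedback stabilization of linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~45, 2000.
\bibitem{nair} G.~N.~Nair and R.~J.~Evans, ``Stabilizability of stochastic linear systems with finite feedback data rates,'' \emph{SIAM J. Control Optim.}, vol.~43, 2004.
\bibitem{hautus} M.~L.~J.~Hautus, ``Stabilization, controllability and observability of linear autonomous systems,'' \emph{Indag. Math.}, vol.~32, 1970.
\bibitem{dries} L.~van den Dries, \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\end{thebibliography}

\end{document}
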